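\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Lossy Compression with Privacy Constraints:\\ A Short Proof of the Optimality of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mokhtarinezhad, Kliewer, and Simeone showed that polar codes, with time sharing between at most two frozen vectors, achieve Yamamoto's rate-distortion-equivocation region for finite memoryless sources and reconstruction alphabets of prime size. We give a short proof for the same scheme and with the same error terms. Like the original, it takes the source polarization theorem as given. We drive the encoder and an ideal sampler with the same random numbers, and one union bound shows that sampler, encoder, and decoder produce the same sequence with high probability. The distortion bound is then immediate, and the equivocation bound is Fano's inequality. We also show that, if the gaps to the region are only required to vanish, neither time sharing nor a randomized encoder is needed.
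\end{abstract}

\section{Introduction}

Data released for its usefulness usually reveals something about other data that should stay private. Yamamoto \cite{Yam83} modeled this conflict as a source coding problem, in which a message must describe a source $X$ within a given distortion while leaving a given equivocation about a correlated source $Y$. He determined the optimal tradeoff by random coding.

Polar codes \cite{Ari09} are a structured alternative to random codes. They attain the rate-distortion bound for symmetric \cite{KU10} and asymmetric \cite{HY13} sources, and they extend to prime alphabets \cite{Sas12}. Mokhtarinezhad, Kliewer, and Simeone \cite{MKS15} proved that they also attain Yamamoto's tradeoff when the reconstruction alphabet has prime size. Their theorem has two parts. On average over the frozen symbols, distortion and equivocation miss their targets by $O(2^{-n^{\beta'}})$, where $\beta'<1/2$. Moreover, the average can be replaced by time sharing between two frozen vectors.

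The proof in \cite{MKS15} compares three distributions on blocks: the target, the one induced by the encoder, and the one that includes the decoder. It bounds a variational distance by a telescoping expansion, Pinsker's inequality, and an entropy estimate. It then conditions on correct decoding and applies a continuity bound to two block entropies. The shortest variant of this method that we know replaces the expansion by the chain rule for divergence \cite{CB16,CBK18}, which leaves the other steps in place. A recent analysis of polar Wyner--Ziv codes \cite{HAP26} also proceeds by approximating the target distribution and transferring bounds from it.

In this note we compare sequences instead of distributions. A union bound, whose terms are read directly from the definition of the Bhattacharyya parameter, handles encoder and decoder together (Lemma~\ref{lem:agree}). No induced distribution or divergence has to be computed, and the averaged bounds follow in a few lines (Proposition~\ref{prop:avg}). The same lemma shows that a single deterministic polar code suffices, with vanishing gaps for which we claim no particular speed (Proposition~\ref{prop:single}). In \cite{MKS15}, time sharing is avoided only for the doubly symmetric binary source under Hamming distortion, and the encoder stays randomized. Here time sharing serves only to retain the $O(2^{-n^{\beta'}})$ terms with fixed frozen vectors (Proposition~\ref{prop:two}). The one nonelementary input is source polarization, which \cite{MKS15} also quotes and which we use only to count indices.

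The individual tools are known. Shared uniform variables drive successive cancellation in the binary channel simulation scheme of Sriramu \emph{et al.} \cite{SBPW24}, and the random maps of \cite{HY13} are a related device. Our two estimates in terms of the Bhattacharyya parameter are $q$-ary forms of standard ones \cite{Ari09}, \cite[Lemma~1]{ST19}. Comparing entropies through a coupling and Fano's inequality appears in \cite{Zha07}. Proposition~\ref{prop:single} combines an entropy decomposition familiar from secure source coding (see, e.g., \cite{VP10}) with the idea that empirical coordination needs no common randomness \cite{CPC10}. Polar codes for empirical coordination are studied in \cite{CBK18}.

\textit{Notation:} We write $A^{i}=(A_1,\dots,A_i)$ and $A_{\mathcal S}=(A_i)_{i\in\mathcal S}$. Throughout, $q$ is a prime, entropies are in base $q$, and matrix arithmetic is modulo $q$. The entropy of a Bernoulli$(t)$ variable is $h(t)$.

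\section{System Model and Preliminary Results}

The pairs $(X_j,Y_j)$ are i.i.d.\ with pmf $Q$ on a finite set $\mathcal X\times\mathcal Y$, and the encoder observes $S\triangleq(X^n,Y^n)$. The reconstruction alphabet is $\hat{\mathcal X}=\{0,\dots,q-1\}$, and the distortion measure is $d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$.

\begin{defn}[Code]
In an $(n,R,D,\Delta)$ code, the encoder maps $S$ to a message $M$ with at most $q^{nR}$ values, the decoder maps $M$ to $\hat X^n$, and
\[
\frac1n\sum_{j=1}^n\E\, d(X_j,\hat X_j)\le D,\qquad \frac1nH(Y^n|M)\ge\Delta .
\]
A \emph{randomized} encoder may also use private randomness independent of $S$.
\end{defn}

\begin{defn}[Rate-distortion-equivocation region]
The region $\mathcal R^*$ is the closure of the set of triples $(R,D,\Delta)$ for which $(n,R,D+\epsilon,\Delta-\epsilon)$ codes exist for every $\epsilon>0$ and all large $n$.
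\end{defn}

\subsection{Preliminaries}

For a pmf $P(x,y,\hat x)$ with marginal $Q(x,y)$, put
\[
R^*=I(XY;\hat X),\quad D^*=\E\, d(X,\hat X),\quad \Delta^*=H(Y|\hat X).
\]
The first lemma explains why these are the triples to aim for. It is not used in the proofs.

\begin{lem}[Yamamoto \cite{Yam83}]\label{lem:region}
$\mathcal R^*$ is the closure of the set of triples with $R\ge R^*$, $D\ge D^*$, and $\Delta\le\Delta^*$ for some such $P$.
\end{lem}

Let $n=2^k$ with $k\ge1$, and let $G_n=\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)^{\otimes k}$. For $A\in\hat{\mathcal X}$ and a discrete $B$, the Bhattacharyya parameter is
\begin{equation}\label{eq:Z}
Z(A|B)=\frac{2}{q-1}\,\E\sum_{a<b}\sqrt{p(a)p(b)},
\end{equation}
where $p=P_{A|B}(\cdot|B)$ and $a,b$ range over $\hat{\mathcal X}$. Fix $0<\beta<1/2$ and put $\delta=2^{-n^\beta}$.

\begin{lem}[Source polarization \cite{Sas12,CB16}]\label{lem:pol}
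Let $(A_j,B_j)$ be i.i.d.\ copies of $(A,B)$, and let $U^n=A^nG_n$. As $n\to\infty$, the parameter $Z(U_i|U^{i-1},B^n)$ is at least $1-\delta$ for at least $nH(A|B)-o(n)$ indices $i$. It is at most $\delta$ for at least $n(1-H(A|B))-o(n)$ indices.
\end{lem}

The Appendix matches this form to the published statements.

\section{Optimality of Polar Codes}

Fix $P(x,y,\hat x)$ with marginal $Q$. We first describe the scheme of \cite{MKS15}, making its random numbers explicit.

\subsection{Lossy source coding via polar codes}

Under the \emph{target distribution}, the triples $(X_j,Y_j,\tilde X_j)$ are i.i.d.\ with pmf $P$, and $U^n=\tilde X^nG_n$. Let $p_i(\cdot|u^{i-1},s)$ and $r_i(\cdot|u^{i-1})$ be the resulting conditional pmfs of $U_i$, defined arbitrarily when the condition has probability zero. Let $f_i(u^{i-1})$ be a most likely symbol under $r_i(\cdot|u^{i-1})$. The frozen and computable indices are
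\begin{align*}
\cF&=\{i: Z(U_i|U^{i-1},S)\ge1-\delta\},\\
\cD&=\{i: Z(U_i|U^{i-1})\le\delta\}.
\end{align*}
These sets are disjoint, because $\delta<1/2$ and, by the Cauchy--Schwarz inequality, conditioning cannot increase $Z$. The remaining indices form $\cI$, and the rate is $R_n=|\cI|/n$.

For a pmf $p$ on $\hat{\mathcal X}$ and $w\in[0,1)$, let
\[
\sigma(p,w)=\min\{c: w<p(0)+\dots+p(c)\}.
\]
If $W$ is uniform on $[0,1)$, then $\sigma(p,W)$ has pmf $p$. Let the \emph{seed} $W^n$ consist of i.i.d.\ uniform variables on $[0,1)$, independent of $S$. For $i=1,\dots,n$, the encoder computes
\begin{equation}\label{eq:enc}
V_i=\begin{cases}
\sigma\bigl(p_i(\cdot|V^{i-1},S),W_i\bigr), & i\in\cI,\\
\sigma\bigl(r_i(\cdot|V^{i-1}),W_i\bigr), & i\in\cD,\\
\lfloor qW_i\rfloor, & i\in\cF,
\end{cases}
\end{equation}
and it sends $M=V_{\cI}$. The frozen vector $V_{\cF}$ is uniform and independent of $(S,W_{\cI\cup\cD})$, and the decoder knows it in advance. The decoder computes
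\begin{equation}\label{eq:dec}
\hat V_i=\begin{cases}
V_i, & i\in\cI\cup\cF,\\
f_i(\hat V^{i-1}), & i\in\cD,
\end{cases}
\end{equation}
and outputs $\hat X^n=\hat V^nG_n^{-1}$. These are the rules (10)--(11) of \cite{MKS15}.\footnote{There $G_n$ is written for $G_n^{-1}$. The two matrices agree only for $q=2$.}

\subsection{Optimality of polar codes}

We realize the target distribution with the encoder's own source and seed, by applying the first rule in \eqref{eq:enc} at \emph{every} index:
\begin{equation}\label{eq:ideal}
U_i=\sigma\bigl(p_i(\cdot|U^{i-1},S),W_i\bigr),\qquad \tilde X^n=U^nG_n^{-1}.
\end{equation}
By the chain rule for probabilities, $(S,U^n,\tilde X^n)$ has exactly the target distribution.

\begin{lem}\label{lem:agree}
With probability at least $1-\eta$, where $\eta\triangleq n(q-1)\sqrt{2\delta}$, we have $U^n=V^n=\hat V^n$, and hence $\hat X^n=\tilde X^n$.
\end{lem}

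\begin{IEEEproof}
Let $V_i'$ be the symbol given by \eqref{eq:enc} when $V^{i-1}$ is replaced by $U^{i-1}$. Call $i$ \emph{bad} if $V_i'\ne U_i$, or if $i\in\cD$ and $f_i(U^{i-1})\ne U_i$. If no index is bad, the three sequences agree by induction on $i$. So it suffices to show that each index is bad with probability at most $(q-1)\sqrt{2\delta}$. An index in $\cI$ is never bad.

Let $i\in\cD$. Given $U^{i-1}$, both $U_i$ and $V_i'$ have pmf $r=r_i(\cdot|U^{i-1})$. Each therefore differs from the most likely symbol $f=f_i(U^{i-1})$ with probability
\[
\sum_{a\ne f}r(a)\le\sum_{a\ne f}\sqrt{r(a)r(f)}\le\sum_{a<b}\sqrt{r(a)r(b)}.
\]
By \eqref{eq:Z}, $i$ is bad with probability at most $(q-1)\delta$.

Let $i\in\cF$, and condition on $(U^{i-1},S)$, which fixes $p=p_i(\cdot|U^{i-1},S)$. Then $i$ is bad only if $W_i$ lies between $p(0)+\dots+p(c)$ and $(c+1)/q$ for some $c\in\hat{\mathcal X}$. These two numbers differ by $\frac1q\sum_{a\le c<b}(p(a)-p(b))$. Summing over $c$ and averaging, we see that $i$ is bad with probability at most $\E\sum_{a<b}|p(a)-p(b)|$. With $Z=Z(U_i|U^{i-1},S)\ge1-\delta$, definition \eqref{eq:Z} reads
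\[
\E\sum_{a<b}\Bigl(\sqrt{p(a)}\pm\sqrt{p(b)}\Bigr)^2=(q-1)(1\pm Z).
\]
The Cauchy--Schwarz inequality now gives
\[
\E\sum_{a<b}|p(a)-p(b)|\le(q-1)\sqrt{1-Z^2}\le(q-1)\sqrt{2\delta},
\]
as required.
\end{IEEEproof}

We can now prove \cite[Proposition~1]{MKS15}. Averaged over the frozen vector, the distortion and equivocation are
\[
D_n=\frac1n\sum_{j=1}^n\E\, d(X_j,\hat X_j),\qquad
\Delta_n=\frac1nH(Y^n|M,V_{\cF}).
\]

\begin{prop}\label{prop:avg}
Let $q$ be prime, $0<\beta'<\beta<1/2$, and $\epsilon>0$. For all large $n=2^k$, the scheme \eqref{eq:enc}--\eqref{eq:dec} satisfies
\begin{subequations}\label{eq:main}
\begin{align}
R_n&\le R^*+\epsilon,\label{eq:R}\\
D_n&\le D^*+O\bigl(2^{-n^{\beta'}}\bigr),\\
\Delta_n&\ge\Delta^*-O\bigl(2^{-n^{\beta'}}\bigr).
\end{align}
\end{subequations}
\end{prop}

\begin{IEEEproof}
Apply Lemma~\ref{lem:pol} with $B=(X,Y)$ to count $\cF$, and with constant $B$ to count $\cD$. This gives
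\[
R_n\le H(\hat X)-H(\hat X|X,Y)+o(1)=R^*+o(1).
\]
Since $\tilde X^n$ has expected distortion $D^*$, Lemma~\ref{lem:agree} gives $D_n\le D^*+\eta d_{\max}$. Finally, $(M,V_{\cF})$ is part of $V^n$, and $H(Y^n|U^n)=H(Y^n|\tilde X^n)=n\Delta^*$. Once $\eta\le1/2$, Lemma~\ref{lem:agree} and Fano's inequality yield
\begin{align*}
n\Delta_n\ge H(Y^n|U^n,V^n)&\ge H(Y^n|U^n)-H(V^n|U^n)\\
&\ge n\Delta^*-n\eta-h(\eta).
\end{align*}
Both $\eta$ and $h(\eta)$ are $O(2^{-n^{\beta'}})$.
\end{IEEEproof}

We next remove the averaging. Let $K$ stand for either the frozen vector $V_{\cF}$ or the whole seed $W^n$. Fixing $K=\kappa$ leaves the source distribution unchanged and gives a single polar code. Its encoder is randomized in the first case and deterministic in the second. Denote its distortion and equivocation by $D_n(\kappa)$ and $\Delta_n(\kappa)$.

These two criteria do not compete asymptotically. A code of rate close to $R^*$ with the right single-letter statistics has no rate left with which to leak more about $Y^n$.

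\begin{prop}\label{prop:single}
Let $q$ be prime and $\mathcal X,\mathcal Y$ finite. For either choice of $K$ and every $\epsilon>0$,
\[
\Pr\bigl[D_n(K)\le D^*+\epsilon,\ \Delta_n(K)\ge\Delta^*-\epsilon\bigr]\to1
\]
as $n=2^k\to\infty$. In particular, for all large $n=2^k$ there is a deterministic $(n,R^*+\epsilon,D^*+\epsilon,\Delta^*-\epsilon)$ polar code.
\end{prop}

\begin{IEEEproof}
Let $T$ be the empirical pmf of the $n$ triples $(X_j,Y_j,\hat X_j)$, and put $P_\kappa=\E[T|K=\kappa]$. By Jensen's inequality, Lemma~\ref{lem:agree}, and the law of large numbers,
\begin{equation}\label{eq:type}
\E\|P_K-P\|_1\le\E\|T-P\|_1\to0 .
\end{equation}
In the code $\kappa$, the average over $j$ of the pmfs of $(X_j,Y_j,\hat X_j)$ is $P_\kappa$, so $D_n(\kappa)=\E_{P_\kappa}d(X,\hat X)$. In this code $\hat X^n$ is a function of $M$, and $H(M)\le nR_n$. Therefore
\begin{align*}
n\Delta_n(\kappa)&=H(X^n,Y^n|M)-H(X^n|Y^n,M)\\
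&\ge nH(X,Y)-nR_n-\sum_{j=1}^nH(X_j|Y_j,\hat X_j)\\
&\ge n\bigl[H(X,Y)-R_n-H_{P_\kappa}(X|Y,\hat X)\bigr],
\end{align*}
where the last step is concavity of conditional entropy. The distortion and the last bracket are continuous in $(P_\kappa,R_n)$. At $(P,R^*)$ they equal $D^*$ and $H(X,Y|\hat X)-H(X|Y,\hat X)=\Delta^*$, respectively. The claim follows from \eqref{eq:type} and \eqref{eq:R}.
\end{IEEEproof}

By Lemma~\ref{lem:region}, single polar codes thus approach every point of $\mathcal R^*$. To recover \cite[Proposition~2]{MKS15} together with its error terms, we add a condensed form of the convexity argument given there.

\begin{prop}\label{prop:two}
Under the assumptions of Proposition~\ref{prop:avg}, the bounds \eqref{eq:main} are attained by time sharing between at most two fixed frozen vectors, each used with the randomized encoder.
\end{prop}

\begin{IEEEproof}
Take $K=V_{\cF}$. The mean $(D_n,\Delta_n)$ lies in the convex hull of the finitely many points $(D_n(\kappa),\Delta_n(\kappa))$. Decrease its first coordinate as far as this polygon allows. The resulting boundary point is a convex combination of at most two of the points. Distortion and equivocation add over independent blocks, so time sharing realizes this combination. Rounding the weights to rationals within $2^{-n}$ does not affect \eqref{eq:main}.
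\end{IEEEproof}

\begin{rem}
Fano's inequality was applied to $V^n$ rather than to $Y^n$, so the error terms do not involve $|\mathcal X|$ or $|\mathcal Y|$. The proofs of Propositions~\ref{prop:avg} and~\ref{prop:two} apply unchanged to countable source alphabets with $H(Y)<\infty$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Yam83}
H.~Yamamoto, ``A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~29, no.~6, 1983.

\bibitem{Ari09}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{KU10}
S.~B. Korada and R.~Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~56, no.~4, pp.~1751--1768, 2010.

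\bibitem{HY13}
J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~59, no.~12, pp.~7829--7838, 2013.

\bibitem{Sas12}
E.~\c{S}a\c{s}o\u{g}lu, ``Polarization and polar codes,'' \emph{Found.\ Trends Commun.\ Inf.\ Theory}, vol.~8, no.~4, pp.~259--381, 2012.

\bibitem{MKS15}
F.~Mokhtarinezhad, J.~Kliewer, and O.~Simeone, ``Lossy compression with privacy constraints: Optimality of polar codes,'' arXiv:1504.05616, 2015.

\bibitem{CB16}
R.~A. Chou and M.~R. Bloch, ``Polar coding for the broadcast channel with confidential messages: A random binning analogy,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~62, no.~5, 2016; arXiv:1411.0281.

\bibitem{CBK18}
R.~A. Chou, M.~R. Bloch, and J.~Kliewer, ``Empirical and strong coordination via soft covering with polar codes,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~64, no.~7, 2018; arXiv:1608.08474.

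\bibitem{HAP26}
B.~Huleihel, Z.~Aharoni, and H.~H. Permuter, ``Neural polar codes for source coding,'' arXiv:2610.13554, 2026.

\bibitem{SBPW24}
S.~M. Sriramu, R.~Barsz, E.~Polito, and A.~B. Wagner, ``Fast channel simulation via error-correcting codes,'' in \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{ST19}
B.~Shuval and I.~Tal, ``Fast polarization for processes with memory,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~65, no.~4, 2019; arXiv:1710.02849.

\bibitem{Zha07}
Z.~Zhang, ``Estimating mutual information via Kolmogorov distance,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~53, no.~9, 2007.

\bibitem{VP10}
J.~Villard and P.~Piantanida, ``Secure lossy source coding with side information at the decoders,'' arXiv:1009.3891, 2010.

\bibitem{CPC10}
P.~Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans.~Inf.~Theory}, vol.~56, no.~9, 2010.

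\end{thebibliography}

\appendix

\emph{Published form of Lemma~\ref{lem:pol}.} Write $H_i$ and $Z_i$ for the conditional entropy and the Bhattacharyya parameter of $U_i$ given $(U^{i-1},B^n)$. Fix $\gamma\in(\beta,1/2)$ and put $\tau=2^{-n^\gamma}$. For prime $q$ and $B$ with a countable alphabet, \cite[Lemmas~6 and~7]{CB16} give $H_i\le\tau$ for at least $n(1-H(A|B))-o(n)$ indices, and $H_i\ge1-\tau$ for at least $nH(A|B)-o(n)$ indices. By \cite[Proposition~4.8]{Sas12},
\[
Z_i^2\le H_i\le\log_q\bigl(1+(q-1)Z_i\bigr).
\]
Hence $Z_i\le\sqrt\tau$ on the first set and $1-Z_i\le2\tau\ln q$ on the second. Both bounds are below $\delta$ for large $n$.

\end{document}
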